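# Weight Sharing Provably Creates Spurious Valleys in Over-parameterized Deep Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that weight sharing creates spurious valleys, regions that cannot be left without increasing the loss, in over-parameterized deep ReLU convolutional networks on typical data. Fix any depth and any numbers of channels, and let the last feature maps have $P$ positions. Draw $N$ images from any two-class distribution with pixel noise, and use squared or cross-entropy loss. If $N^{1+\varepsilon}\le P\le N^{2-\varepsilon}$, the network can fit the data, yet with high probability it has at least $N^{r/9}$ spurious valleys, where $r$ is the number of filter weights. They occur near every loss value between zero and that of the best constant predictor. On the same data, the network with untied weights has no spurious valley, and neither does a fully connected network of any constant width. The exponent $2$ is optimal: with one convolutional layer, all spurious valleys disappear once $P\ge N^{2+\varepsilon}$.

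## 1 Introduction

Does convolution itself make a loss landscape worse? The manuscript *Spurious Local Minima Provably Exist for Deep Convolutional Neural Networks* (Anonymous) raises this question. It gives a construction of spurious local minima for convolutional neural networks (CNNs), and conjectures in its Remark 1 that CNNs are more prone to them than fully connected networks of the same size.

Existence of local minima does not settle the question. Fully connected ReLU networks have spurious local minima at every width, but in wide networks one can leave them along paths of nonincreasing loss. An obstruction to all descent paths is a *spurious valley*: a connected component of a sublevel set on which the loss stays away from its infimum. In many architectures these disappear once a layer has $N$ neurons, where $N$ is the sample size. Large feature maps easily supply that many neurons, and this has been offered as a reason why CNNs are easy to train (Nguyen & Hein (2018)).

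In this paper, we show that the count of $N$ neurons fails for ReLU CNNs with tied filters and biases. At every depth, spurious valleys persist on typical data up to $N^{2-\varepsilon}$ neurons, and untying the weights removes all of them. This proves the conjecture above in terms of valleys, in this range of sizes. To our knowledge, it is the first proof of spurious valleys on typical data for a CNN with more neurons and parameters than samples.

The mechanism is a birthday coincidence. Suppose each image activates only a few neurons of the last layer, so that some images activate none. Reaching a new image requires enlarging the set of active windows at all positions at once. The first window reached may have the wrong label for a readout weight already in use, and then the loss rises. About $N^2/P$ such coincidences are available.

There are two main difficulties. A bounded number of coincidences must block every motion of the filters in every layer. The barrier they create is worth one sample, so the total loss of all other samples must also be controlled to within $o(1)$.

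Section 2 gives the setting. Section 3 constructs the valleys and states the main result. Section 4 shows when they disappear. Proofs of the lemmas and of the results of Section 4 are in the appendices.

### 1.1 Related Work

Spurious local minima of fully connected ReLU networks were constructed by Yun et al. (2019) and He et al. (2020), and for a teacher-student loss at arbitrary width by Zimmermann et al. (2026). For convolutional models, see Du et al. (2018) on a single non-overlapping filter, Kohn et al. (2021) on linear networks, and Anonymous on deep ReLU networks. We use no result from these papers.

Venturi et al. (2019) excluded spurious valleys for wide one-hidden-layer networks, and constructed them for adversarial distributions. Nguyen (2019) excluded them for deep networks with a wide layer or with linearly independent inputs. Lin et al. (2020) excluded them for wide sparse one-hidden-layer networks with analytic activation and a dense output layer. Their counterexample needs a sparse output layer, whereas ours is dense. Nguyen & Hein (2018) proved that a convolutional layer with $N$ neurons, each with its own bias, can produce linearly independent features. For analytic activations they deduced that almost every critical point is optimal.

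Several of our tools have earlier sources. Reading weights off the kinks of a ReLU network is an idea from work on identifiability (Phuong & Lampert (2020); Rolnick & Kording (2020); Grillo & Montúfar (2026)). We also use the elementary vectors of Rockafellar (1969) and the small caps of a convex body studied by Bárány & Larman (1988).

## 2 Preliminaries

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$ and $\sigma(z)=\max(z,0)$. Limits are taken as $N\to\infty$, and *with high probability* means with probability tending to one. Constants, including those in $O(\cdot)$ and $\asymp$, do not depend on $N$ or on the image size.

### 2.2 Convolutional Neural Networks

An image $x$ has $n\times n$ pixels and $T_0$ channels, with entries in $[0,1]$. The CNN has $L\ge1$ convolutional layers with $T_1,\dots,T_L$ channels, $k\times k$ filters with $k\ge3$, stride one and no padding. With $h^0=x$ and $\mathcal Q=\{0,\dots,k-1\}^2$,

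$$z^l_{t,p}=b^l_t+\sum_{j\in[T_{l-1}]}\sum_{q\in\mathcal Q}W^l_{t,j,q}\,h^{l-1}_{j,p+q},\qquad h^l=\sigma(z^l),\qquad o(x)=c+\sum_{t,p}a_{t,p}h^L_{t,p}.$$

The parameters are $\theta=(W,b,a,c)$, where $W\in\mathbb R^r$ and $r=k^2\sum_lT_lT_{l-1}$.

Receptive fields in layer $l$ have side $s_l=l(k-1)+1$. The last layer has $P=(n-s_L+1)^2$ positions. Position $p$ sees a *window* $x[p]\in\mathbb R^D$, where $D=T_0s_L^2$, and we write $z^L_{t,p}=f_t(W,b;x[p])$.

For labels $y_i\in\{\pm1\}$, the empirical risk is

$$R(\theta)=\frac1N\sum_{i=1}^N\ell\big(y_i\,o(x_i)\big),\qquad \ell(s)=(1-s)^2\quad\text{or}\quad\ell(s)=\log(1+e^{-s}).$$

A *spurious valley* is a connected component $V$ of a set $\{R<\alpha\}$ such that $\inf_VR>\inf R$. This is the "bad local valley" of Nguyen (2019). Its *level* is $\inf_VR$, and its *depth* is $\alpha-\inf_VR$. It is open, and no continuous path of nonincreasing risk leaves it.

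**Assumption 1.** The samples are i.i.d., with $\Pr(y=1)=\pi\in(0,1)$. Given the label and all other entries of the image, each entry has a density on $[0,1]$ with values in $[1/K,K]$.

The numbers $L,k,T_l,\pi,K$ are fixed. The image size and distribution may vary with $N$.

The assumption allows strongly dependent pixels and informative labels. For example, take *any* distribution of labelled images. Replace each entry independently by a Gaussian of fixed variance centered at that entry and conditioned on $[0,1]$. The result satisfies Assumption 1.

By averaging and the chain rule, given the label and any set of entries, any $j$ other entries have a joint density in $[K^{-j},K^j]$. We use this throughout.

Finally, let

$$G(\nu_+,\nu_-)=\inf_c\,[\nu_+\ell(c)+\nu_-\ell(-c)].$$

This function is continuous on $[0,1]^2$ and vanishes when $\nu_+\nu_-=0$. The best constant predictor has expected loss $R_0=G(\pi,1-\pi)$.

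## 3 Spurious Valleys

Throughout this section, Assumption 1 holds and $N^{1+\varepsilon}\le P\le N^{2-\varepsilon}$ for a fixed $\varepsilon\in(0,1/2)$. We also fix a nonempty open interval $\Lambda\subset(0,R_0)$.

### 3.1 Construction of a Rigid Network

We first find filters $W^*$ and biases $b^*$ that can be held in place by finitely many windows. Write $f_t(W,\xi)=f_t(W,b^*;\xi)$. A window $\xi\in(0,\infty)^D$ is *$t$-regular* if, at $W^*$, we have $f_t=0$, $\nabla_\xi f_t\ne0$, $f_{t'}<0$ for all $t'\ne t$, and no preactivation below layer $L$ vanishes.

The windows play three kinds of *role*. A *guard* is a window that the network will need to keep active. A *blocker* is one that it will need to keep inactive. The blocker's *partner* is an active window at the same position in an image of the opposite label.

**Lemma 1.** *There are $W^*,b^*$ with no zero entry, a number $A$, and a finite set $E$ of roles with the following properties. Each $e\in E$ has a channel $t(e)$, a $t(e)$-regular window $\xi_e\in(0,A)^D$, and a nonzero gradient $v_e=\nabla_Wf_{t(e)}(W^*,\xi_e)$.*

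*(a) For $W$ near $W^*$, all $f_t(W,\cdot)$ are negative on $[0,\infty)^D\setminus[0,A]^D$. Each $f_t(W^*,\cdot)$ is positive at $0$, and its zero set in $[0,\infty)^D$ has measure zero.*

*(b) Every channel has a guard. There are $g$ blockers, with $1\le g\le4r/k^2$, and each is paired with its own partner in the same channel.*

*(c) No $u\ne0$ satisfies $v_e\cdot u\ge0$ for all guards and $v_e\cdot u\le0$ for all blockers.*

*(d) The $2g$ gradients of the blockers and partners are linearly independent.*

### 3.2 Construction of Spurious Valleys

#### 3.2.1 Choice of the Loss Level

With biases $\tau b^*$, the last preactivations are $\tau f_t(W,x[p]/\tau)$. Call a window *dark* if it lies in $[0,A\tau]^D$. For $W$ near $W^*$, only dark windows activate the last layer. An image is *uncovered* at $W$ if it activates no neuron of that layer. Let $\nu_\pm(W)$ be the probability that a sample is uncovered and has label $\pm1$.

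**Lemma 2.** *There are a fixed cube $\mathcal W$ centered at $W^*$, a fixed compact set $\Lambda_0\subset\Lambda$, and scales $\tau$ with $P\tau^D\asymp1$, such that the following hold for large $N$.*

*(a) $G(\nu_+(W),\nu_-(W))\in\Lambda_0$ for all $W\in\mathcal W$.*

*(b) Given either label, the probability that $x[p]\in\tau Z$ and no other window is dark is $\asymp\operatorname{vol}(Z)/P$, uniformly over $p$ and measurable $Z\subset[0,A]^D$.*

*(c) With high probability every sample has $O(\log N)$ dark windows.*

By (a), both $\nu_\pm(W)$ are bounded away from zero. The minimizer in the definition of $G$ is $(\nu_+-\nu_-)/(\nu_++\nu_-)$ for squared loss and $\log(\nu_+/\nu_-)$ for cross-entropy. By strict convexity, there are therefore $\eta_0>0$ and a compact symmetric interval $I$, on which $\ell>0$ and $\ell'<0$, such that

$$\nu_+\ell(c)+\nu_-\ell(-c)\ge G(\nu_+,\nu_-)+\eta_0\quad\text{if } c\notin I,\ W\in\mathcal W,\ |\nu_\pm-\nu_\pm(W)|\le\eta_0.\tag{1}$$

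#### 3.2.2 Traps

By Lemma 1(c) and compactness, there is $\kappa>0$ such that every unit vector $u$ has $v_e\cdot u\le-2\kappa$ for some guard or $v_e\cdot u\ge2\kappa$ for some blocker. Put

$$m=|E|,\qquad\delta=N^{-1-\varepsilon/(2m)},\qquad\rho=3\delta/\kappa,\qquad f_e=f_{t(e)}.$$

Choose small balls $\mathcal U_e\subset(0,A)^D$ centered at the $\xi_e$, and then shrink $\mathcal W$. We require that, on a fixed neighborhood of $\mathcal W$, Lemma 1(a) applies and all filter weights are bounded away from zero. For such $W$ and $\xi\in\mathcal U_e$, we also require that all preactivations other than $f_e$ keep their signs and that $|\nabla_Wf_e-v_e|\le\kappa$.

Let $C_1$ be a constant such that moving $W$ by at most $\rho$ changes each $f_e$ by at most $C_1\delta$. Choose $C_2>C_1$ with

$$\frac{C_1}{C_2-C_1}\le\min_{c\in I}\frac{|\ell'(c)|}{|\ell'(-c)|}.\tag{2}$$

Split the samples into $m$ nearly equal pools, one for each role. Split the positions into $m-g$ nearly equal zones, one for each guard and one for each blocker-partner pair.

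A *trap at $W\in\mathcal W$* consists of one sample from each pool, satisfying three conditions.

1. The sample with role $e$ has exactly one dark window, at a position $p_e$ in its zone.
2. Each blocker has the same position as its partner.
3. The rescaled window $\xi=x[p_e]/\tau$ lies in $\mathcal U_e$, and the label and value are as follows.

| Role | Label | Range of $f_e(W,\xi)$ |
|---|---|---|
| guard | $+1$ | $(\delta,2\delta)$ |
| blocker | $-1$ | $(-2\delta,-\delta)$ |
| partner | $+1$ | $(C_2\delta,(C_2+1)\delta)$ |

By the choice of $\kappa$ and $\rho$,

$$|W'-W|=\rho\ \Longrightarrow\ \text{at $W'$, some guard has } f_e<0\text{ or some blocker has } f_e\ge\delta.\tag{3}$$

The other $N-m$ samples form the *background*. Let $\Phi(W',c)$ be the infimum over $a$ of their total loss, with filters $W'$, biases $\tau b^*$ and output bias $c$. Let $N\hat\nu_\pm$ count those with label $\pm1$ that are uncovered at $W$.

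The background is *quiet at $W$*, with tolerance $\eta$, if for all $c\in I$ and $|W'-W|\le\rho$:

- **(Q1)** The samples uncovered at $W$ are uncovered at $W'$, and $|\hat\nu_\pm-\nu_\pm(W)|\le\eta$.
- **(Q2)** $\Phi(W,c)/N\le\hat\nu_+\ell(c)+\hat\nu_-\ell(-c)+\eta$.
- **(Q3)** $\Phi(W',c)\ge\Phi(W,c)-\eta$.

Note that (Q3) concerns the total loss, without division by $N$.

**Lemma 3.** *There is a sequence $\eta=\eta_N\to0$ such that $N-m$ independent samples are, with high probability, quiet at an independent uniform point of $\mathcal W$.*

A trap at $W$ is *good* if it is the only trap at $W$, its background is quiet at $W$, and no background sample has a dark window at any $p_e$.

**Lemma 4.** *With high probability there are at least $N^{r-2g}$ points of $\mathcal W$, at mutual distances at least $3\rho$, each of which has a good trap.*

#### 3.2.3 From Traps to Valleys

It remains to account for the rescaling of channels. Let $\mathcal O$ be the open set of parameters whose convolutional biases have the same signs as $b^*$. On $\mathcal O$ define

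$$\zeta^0_j=1,\qquad\zeta^l_t=\frac{b^l_t}{\tau b^{*l}_t}>0,\qquad\widehat W^l_{t,j,q}=W^l_{t,j,q}\frac{\zeta^{l-1}_j}{\zeta^l_t},\qquad\hat a_{t,p}=a_{t,p}\zeta^L_t.\tag{4}$$

The parameters $\theta$ and $(\widehat W,\tau b^*,\hat a,c)$ compute the same function.

**Lemma 5.** *There is a constant $\gamma>0$ such that, for large $N$, every good trap at a point $W$ yields a connected component of a set $\{R<\alpha\}$ with level in $\Lambda$ and depth at least $\gamma/N$. This component lies in $\{\theta\in\mathcal O:|\widehat W(\theta)-W|<\rho\}$.*

### 3.3 Main Results and Discussion

**Theorem 1.** *Fix $L\ge1$, $k\ge3$, channel numbers $T_0,\dots,T_L$, a number $\varepsilon\in(0,1/2)$, and a nonempty open interval $\Lambda\subset(0,R_0)$. Suppose that Assumption 1 holds and*

$$N^{1+\varepsilon}\le P\le N^{2-\varepsilon}.$$

*For squared or cross-entropy loss, there is $\gamma>0$ such that, with high probability, $\inf R=0$ and $R$ has at least*

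$$N^{(1-8/k^2)r}\ge N^{r/9}$$

*pairwise disjoint spurious valleys with level in $\Lambda$ and depth at least $\gamma/N$.*

*Proof.* Let the first channel of each layer copy one entry of its input. The resulting $N\times P$ feature matrix has a density, so it has rank $N$ almost surely. Hence $\inf R=0$, and the components from Lemmas 4 and 5 are spurious. They are disjoint because their centers are $3\rho$ apart. Finally, $r-2g\ge(1-8/k^2)r$ by Lemma 1(b). □

**Remark 1.** Theorem 1 also holds for odd $k$ with the size-preserving zero padding used by Anonymous. See Appendix B.8.

**Remark 2.** The theorem is asymptotic for a fixed convolutional architecture. The guaranteed barrier is a constant multiple of one sample's loss, and the infimum on a valley need not be attained. The valleys have sparsely active last layers, and we do not claim that standard initializations fall into them.

## 4 When Spurious Valleys Disappear

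The exponent $2$ in Theorem 1 cannot be increased.

**Theorem 2.** *Let $L=1$, with any fixed filter size and numbers of channels. If Assumption 1 holds and $P\ge N^{2+\varepsilon}$, then with high probability $R$ has no spurious valley.*

Thus, with one convolutional layer, interpolation needs only $P\ge N$, but the threshold for removing spurious valleys is $P=N^{2+o(1)}$.

The next statement identifies weight sharing as the cause. Its proof adapts standard arguments of Venturi et al. (2019) and Nguyen (2019).

**Proposition 1.** *Under Assumption 1, if $P\ge4s_L^2N$, then almost surely neither of the following has a spurious valley:*

*(a) the network of Section 2.2 with a separate filter and bias for every neuron;*

*(b) any fully connected ReLU network with nonincreasing hidden widths.*

Part (b) includes every depth and every constant width. The comparison with Theorem 1 therefore holds whether size is measured in neurons or in parameters.

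## 5 Conclusion

At every depth, tied filters and biases create spurious valleys on typical data, across the whole range of nontrivial loss values. They survive over-parameterization up to $N^{2-\varepsilon}$ neurons, whereas $O(N)$ neurons remove them from the untied network. The quadratic threshold is sharp for one convolutional layer. Whether deeper networks keep their valleys beyond it remains open, as does the effect of pooling.

## References

Anonymous. Spurious local minima provably exist for deep convolutional neural networks. Manuscript under double-blind review.

I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

S. S. Du, J. D. Lee, Y. Tian, B. Póczos, and A. Singh. Gradient descent learns one-hidden-layer CNN: Don't be afraid of spurious local minima. In *ICML*, 2018.

M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

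F. He, B. Wang, and D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. In *ICLR*, 2020.

K. Kohn, T. Merkh, G. Montúfar, and M. Trager. Geometry of linear convolutional networks. arXiv:2108.01538, 2021.

D. Lin, R. Sun, and Z. Zhang. On the landscape of one-hidden-layer sparse networks and beyond. arXiv:2009.07439, 2020.

Q. Nguyen. On connected sublevel sets in deep learning. In *ICML*, 2019.

Q. Nguyen and M. Hein. Optimization landscape and expressivity of deep CNNs. In *ICML*, 2018.

M. Phuong and C. H. Lampert. Functional vs. parametric equivalence of ReLU networks. In *ICLR*, 2020.

R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and its Applications*, 1969.

D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. In *ICML*, 2020.

L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 20, 2019.

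C. Yun, S. Sra, and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. In *ICLR*, 2019.

J. P. Zimmermann, A. Balakin, M. Grillo, and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

## A Auxiliary Lemmas

**Lemma 6.** *Let $Q$ be a nonzero polynomial on $\mathbb R^r$ of degree at most $d$. Put*

$$\omega_Q(W)=\sup_{|W'-W|\le\rho}\left|\frac{Q(W')}{Q(W)}-1\right|,$$

*with $\omega_Q(W)=\infty$ if $Q(W)=0$. Then $\int_{\mathcal W}\min(1,\omega_Q)=O(\rho\log(1/\rho))$, uniformly over such $Q$.*

*Proof.* Fix finitely many unit vectors $u$ such that a homogeneous polynomial of degree at most $d$ is determined by its values on them. Let $\Delta(W)$ be the smallest modulus of a complex root of any of the polynomials $s\mapsto Q(W+su)$.

On almost every line parallel to $u$, the polynomial $Q$ has at most $d$ complex roots. Hence $\operatorname{vol}\{W\in\mathcal W:\Delta(W)<s\}=O(s)$.

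We can factor $Q(W+su)/Q(W)=\prod_i(1-s/s_i)$, so its coefficient of $s^j$ is $O(\Delta^{-j})$. By equivalence of norms, the same bound holds in every unit direction. Thus $\min(1,\omega_Q)=O(\min(1,\rho/\Delta))$, and integration gives the result. □

**Lemma 7.** *Suppose every minor of a matrix $\tilde F$ equals the corresponding minor of $F$ times a factor in $[1-\eta,1+\eta]$. For each $z$ in the column space of $F$, there is $\tilde z$ in that of $\tilde F$ with $|\tilde z_i-z_i|\le\eta|z_i|$ for all $i$.*

*Proof.* Assume $z\ne0$. After deleting the same columns from both matrices, we may assume that $F$ has full column rank $d$.

A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector $z$ of a subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $z$ (Rockafellar (1969)). Such a sum has no cancellation, so it suffices to treat elementary $z$.

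By minimality, the rows of $F$ on which $z$ vanishes have rank $d-1$. Choose $d-1$ independent ones. Then $z_i$ is a fixed multiple of the determinant formed by these rows and row $i$. The same formula applied to $\tilde F$ gives $\tilde z$. □

## B Missing Proofs

### B.1 Proof of Lemma 1

**The network.** In each layer $l<L$, set all weights to $1$ and $b^{*l}_t=-(B_l+t)$. Thus $z^l_{t,p}=S^l_p-B_l-t$, where $S^l_p$ is the sum of the neuron's inputs. In layer $L$, set $b^{*L}_t=B_L$ and

$$W^{*L}_{t,j,q}=\begin{cases}-t&\text{if $q$ is in the first column of }\mathcal Q,\\-1/t&\text{if $q$ is in the last column,}\\-1&\text{otherwise.}\end{cases}$$

The positive constants $B_1,\dots,B_L$ are chosen successively, each sufficiently large. Put $H_l=\sum_{i\le l}(B_i+T_i)$, with $H_0=0$. On nonnegative inputs, a neuron in layer $l<L$ is active whenever its receptive field contains an entry larger than $H_l$.

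For $W$ near $W^*$, follow a chain of neurons from the largest entry of $\xi$. This gives an input to layer $L$ of size at least $2^{1-L}\max_i\xi_i-H_{L-1}$. The last weights are negative and bounded away from zero, so the first claim of (a) holds for all large $A$.

Each $f_t(W^*,\cdot)$ is concave and equals $B_L>0$ at the origin. It therefore vanishes at most once on each ray. This proves (a).

**Completing a window.** Suppose positive entries are prescribed on a part of the window that misses the top row or the bottom row. For any $t$, if $B_L$ is large, the remaining entries can be chosen larger than $H_{L-1}$ so that $f_t=0$ and $f_{t'}<0$ for $t'\ne t$.

To see this, first fill them with $H_{L-1}+1$. In the free row, add $\lambda/t$ to one entry of the left corner pixel and $\lambda t$ to one entry of the right corner pixel. Below layer $L$, a corner pixel affects only the corresponding corner position, where all channels are active. Hence

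$$f_{t'}=B_L-C_{t'}-\lambda\,T_1\cdots T_{L-1}\left(\frac{t'}t+\frac t{t'}\right),$$

where $C_{t'}$ does not depend on $B_L$ or $\lambda$. Choose $\lambda$ so that $f_t=0$. The bracket is uniquely minimized at $t'=t$, which proves the claim. We use finitely many prescriptions, none of which depends on $B_L$.

**Test patterns.** For $2\le l\le L$, choose $j\in[T_{l-1}]$ and a *side*, top or bottom. Let $\chi$ be the constant input value at which $S^{l-1}=B_{l-1}+j+\frac12$. For large $B_{l-1}$ we have $\chi>H_{l-2}$.

A *test pattern* on an $s_l\times s_l$ square has entries larger than $H_{l-1}$ in the side row, and entries $\chi$ elsewhere. On such a pattern:

- All neurons in layers $1,\dots,l-2$ are active.
- In layer $l-1$, all channels are active at the offsets $q$ in the side row of $\mathcal Q$.
- At the other offsets, channels $1,\dots,j$ are active and the rest have negative preactivation.

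**Regular windows.** Near a $t$-regular window $\xi$, the zero set of $f_t(W^*,\cdot)$ is a piece of a hyperplane, and $v(\xi')=\nabla_Wf_t(W^*,\xi')$ is affine in $\xi'$. Let $U(\xi)$ be the span of $v(\xi')$ over this piece.

Let a dot denote differentiation at $W^*$ in a direction $u\in\mathbb R^r$. If $u\perp U(\xi)$, then $\dot f_t$ vanishes on the hyperplane. As an affine function near $\xi$, it is then a scalar multiple of $f_t$.

We now choose regular windows for each filter $(l,t)$, so that orthogonality to their spaces $U$ forces

$$\dot z=\lambda z\quad\text{locally, for some scalar }\lambda,\qquad\text{where } z=z^l_{t,0}.\tag{5}$$

For $l\ge2$ we obtain (5) near one test pattern for each $j$ and each side. For $l=1$ we obtain it near one input.

*Case $l=L$.* Prescribe the entries $\chi$ and complete the window for channel $t$. If $L=1$, prescribe nothing. The result is $t$-regular and $z=f_t$, so (5) is immediate.

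*Case $l<L$.* On the top-left $s_l\times s_l$ square, prescribe an input with $z=0$. For $l=1$ use a constant input. For $l\ge2$ use a test pattern and increase its side row until $S^l_0=B_l+t$, which is possible for large $B_l$. Complete the window for channel $1$.

Every neuron below layer $L$ whose receptive field leaves the square is active. Thus $z$ is the only vanishing preactivation below layer $L$, and locally

$$f_1=f^0+M\sigma(z).$$

Here $f^0$ and $z$ are affine in the window and polynomial in $W$, while $M$ is a polynomial in $W$ with $M(W^*)<0$.

The function $z$ is nonconstant and does not involve the bottom-right pixel, whereas $f^0$ does. So arbitrarily nearby there are $1$-regular windows with $z<0$ and with $z>0$. Choose one of each. Orthogonality to both spaces $U$ gives identities of affine functions

$$\dot f^0=\lambda_-f^0,\qquad\dot f^0+\dot Mz+M\dot z=\lambda_+(f^0+Mz).$$

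Comparing coefficients of the bottom-right pixel gives $\lambda_+=\lambda_-$. Subtracting the identities gives (5).

**Identifying the filters.** Suppose $u$ vanishes on layers below $l$ and satisfies all the relations (5) for filter $(l,t)$. We show that its entries $u_{i,q}$ on this filter vanish. Write $w_q=W^{*l}_{t,i,q}$, which does not depend on $i$. Relation (5) reads

$$\sum_{i,q}(u_{i,q}-\lambda w_q)\,h^{l-1}_{i,q}=\lambda b^{*l}_t.\tag{6}$$

For $l=1$ the $h^0_{i,q}$ are free coordinates. Since $b^{*1}_t\ne0$, we get $\lambda=0$ and then $u_{i,q}=0$.

For $l\ge2$, each active $h^{l-1}_{i,q}$ equals $S^{l-1}_q$ minus a constant. The linear part of $S^{l-1}_q$ is supported on exactly the square of side $s_{l-1}$ with top-left corner $q$. Ordering these corners lexicographically shows that the linear parts are independent. Thus, for each $q$,

$$\sum_{i\text{ active at }q}(u_{i,q}-\lambda w_q)=0.$$

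Fix the side. Taking $q$ in the side row shows that $\lambda$ does not depend on $j$. Taking $q$ outside it and $j=1,\dots,T_{l-1}$ gives $u_{i,q}=\lambda w_q$ for all $i$.

A middle row of $\mathcal Q$ is covered by both choices of side, so they give the same $\lambda$. Hence $u_{i,q}=\lambda w_q$ for all $i,q$. Now (6) gives $\lambda=0$, as required.

**Choosing the roles.** Let $V_t\subset\mathbb R^r$ be the coordinate subspace of all lower layers and of the last-layer filters $1,\dots,t$. Put $V_0=0$ and $r_t=\dim V_t-\dim V_{t-1}$.

By induction on the layers, the spaces $U(\xi)$ of the chosen windows that are regular for channels $1,\dots,t$ span $V_t$. We used at most $4T_{l-1}$ windows for a filter with $k^2T_{l-1}$ weights. So at most $4r_t/k^2\le r_t/2$ of the chosen windows are $t$-regular.

Process the windows in order of their channels. Discard $\xi$ if $U(\xi)$ lies in the span of the earlier spaces. Otherwise, move $\xi$ slightly within its hyperplane so that $v(\xi)$ lies outside that span, and make it a blocker. This does not change $U(\xi)$.

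For each blocker $\xi$, take as guards the vertices of a small full-dimensional simplex in its hyperplane with barycenter $\xi$. Their gradients span $U(\xi)$ and average to $v(\xi)$. The inequalities in (c) therefore force $u\perp U(\xi)$ for every blocker, and so $u=0$.

The blocker gradients of channel $t$ are independent modulo $V_{t-1}$, and there are at most $r_t/2$ of them. Extend them to a basis of $V_t/V_{t-1}$ using guard gradients of channel $t$. Use copies of as many of these guard windows as needed for partners. This proves (b) and (d).

Finally, $v_e\ne0$, because $f_{t(e)}=0$ and $B_L>0$ force some input of layer $L$ to be nonzero. Enlarge $A$ so that $(0,A)^D$ contains all the windows. □

### B.2 Proof of Lemma 2

(a) Let $\beta=P\tau^D$. A union bound shows that an image is uncovered at $W^*$ with probability at least $1-(KA)^D\beta$.

Conversely, the active region contains a neighborhood of the origin in the orthant, and there are at least $P/s_L^2$ disjoint windows. Exposing these successively shows that the probability is at most $e^{-\beta/C}$, for a constant $C$, any fixed $\beta$, and large $N$.

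By Lemma 1(a), $\nu_\pm(W^*)$ is continuous in $\tau$. So $G(\nu_+(W^*),\nu_-(W^*))$ equals the midpoint of $\Lambda$ for some $\beta$ between two positive constants.

Now $|\nu_\pm(W)-\nu_\pm(W^*)|$ is at most $\beta K^D$ times the volume of the symmetric difference of the two regions $\{\xi\ge0:\max_tf_t>0\}$. By Lemma 1(a), this volume tends to zero as $W\to W^*$, independently of $N$. Uniform continuity of $G$ gives (a).

(b) The upper bound follows from the density bound. For the lower bound, condition on the label. Take a set $\mathcal P$ of positions and $p\notin\mathcal P$, and condition on the entries outside window $p$.

Suppose no window in $\mathcal P$ disjoint from window $p$ is dark. With conditional probability at least $1-DKA\tau\ge1/2$, all entries of window $p$ exceed $A\tau$, and then no window in $\mathcal P$ is dark. On the other hand, window $p$ is dark with conditional probability at most $(KA\tau)^D$. Hence

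$$\Pr(\text{window $p$ is dark}\mid\text{no window in $\mathcal P$ is dark})\le2(KA\tau)^D=O(1/P).$$

Multiplying over positions, the probability of having no dark window is bounded below.

It follows that, with probability $\asymp\tau^D\operatorname{vol}(Z)$, we have $x[p]\in\tau Z$ and no window disjoint from window $p$ is dark. Each of the boundedly many other windows overlapping window $p$ has an entry outside it. Excluding their darkness therefore removes probability only $O(\tau^{D+1}\operatorname{vol}(Z))$.

(c) The probability of $j$ pairwise disjoint dark windows is at most $C^j/j!$, which is $o(1/N)$ for $j=\lceil\log N\rceil$. Any $4s_L^2j$ windows include $j$ disjoint ones. □

### B.3 Proof of Lemma 3

Join two samples if they have dark windows at a common position, and call the connected components *clusters*. For filters near $\mathcal W$, different clusters use disjoint sets of readout weights. Thus $\Phi=\sum_{\mathcal C}\Phi_{\mathcal C}$, summed over clusters.

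**Clusters are small.** Fix an integer $J>1/\varepsilon$ and a tree on $J+1$ given samples. Expose the samples starting from a root. The probability that each has $O(\log N)$ dark windows and all tree edges are present is $O((\log N/P)^J)$. Summing over samples and trees gives

$$O\big(N(N\log N/P)^J\big)=o(1).$$

With Lemma 2(c), all clusters therefore have at most $J$ samples with high probability.

The expected number of samples in clusters of size at least two is $O(N^2/P)=o(N)$. They cost $O(1)$ each if their readout weights are zero. A singleton cluster that activates some neuron has infimum loss zero. This gives (Q2). The counts in (Q1) follow from Chebyshev's inequality.

**Minors are stable.** For each dark window, consider every assignment of on/off states to the neurons above it. Each preactivation then becomes a polynomial in the filters of degree at most $L$.

For each cluster, list these polynomials. Also list every minor of its feature matrix, with each entry replaced by zero or by one of its possible polynomial forms. Discard the identically zero polynomials. In total we obtain $N(\log N)^{O(1)}$ polynomials of degree at most $LJ$, and the list does not depend on $W$. By Lemma 6,

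$$\int_{\mathcal W}\sum_Q\min(1,\omega_Q)\le N(\log N)^{O(1)}\rho=o(1).$$

By Markov's inequality, $\sum_Q\omega_Q(W)=o(1)$ with high probability.

On this event, no listed polynomial changes sign in the ball $|W'-W|\le\rho$. By induction on the layers, the activation pattern of every dark window is constant in the ball. This completes (Q1). Moreover, each minor of cluster $\mathcal C$ at $W$ equals its value at $W'$ times a factor in $[1-\eta_{\mathcal C},1+\eta_{\mathcal C}]$, where $\sum_{\mathcal C}\eta_{\mathcal C}=o(1)$.

**Losses are stable.** For $c\in I$ and $|\tilde z-z|\le\eta'|z|$ with $\eta'\le1/2$, both losses satisfy

$$\ell(c+\tilde z)\le\ell(c+z)+C\eta'\big(1+\ell(c+z)\big).\tag{7}$$

For squared loss, use $|z|\le2+\sqrt{\ell(c+z)}$. For cross-entropy with $z\le0$, use $|\ell'|\le1$ and $|z|\le\ell(c+z)+|c|$. For $z>0$, the change is at most $\eta'ze^{|c|-z/2}$.

Taking $a=0$ shows $\Phi_{\mathcal C}(W',c)=O(1)$. Lemma 7 and (7) therefore give

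$$\Phi_{\mathcal C}(W,c)\le\Phi_{\mathcal C}(W',c)+O(\eta_{\mathcal C}).$$

Summing over clusters proves (Q3). □

### B.4 Proof of Lemma 4

We need two volume estimates, valid when the $\mathcal U_e$ and then $\mathcal W$ are small enough.

First, $f_e(W,\cdot)$ is affine on $\mathcal U_e$, with gradient bounded away from zero and zero set passing near the center. So the windows in $\mathcal U_e$ with value in the prescribed range have volume $\asymp\delta$, uniformly in $W\in\mathcal W$.

Second, let $E'\subset E$ have independent gradients $v_e$. Uniformly over $\xi'_e\in\mathcal U_e$,

$$\operatorname{vol}\{W\in\mathcal W:|f_e(W,\xi'_e)|\le C\delta\ \text{for all }e\in E'\}=O(\delta^{|E'|}).\tag{8}$$

Indeed, complete these functions by linear coordinates to a map into $\mathbb R^r$. Its derivative is uniformly close to a fixed invertible matrix, so it is uniformly bi-Lipschitz on the cube.

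**First moment.** By Lemma 2(b), a given sample meets the conditions for a guard with probability $\asymp\delta$. Two given samples meet those for a pair with probability $\asymp P(\delta/P)^2$. Hence a given tuple is a trap at $W$ with probability $\asymp\delta^mP^{-g}$, uniformly in $W$. Define

$$X=\sum_{\text{tuples}}\operatorname{vol}\{W\in\mathcal W:\text{the tuple is a trap at }W\}.$$

Then $\mu:=\mathbb EX\asymp(N\delta)^mP^{-g}$.

**Second moment.** Disjoint tuples are independent. Suppose two tuples agree exactly on a nonempty set $E'$ of roles that contains $j$ complete pairs. Condition on the samples of the first tuple.

By (8) and Lemma 1(d), the shared samples restrict the points $W'$ at which the second tuple is a trap to a set of volume $O(\delta^{\max(1,2j)})$. For $j=0$ we use $v_e\ne0$.

At each such $W'$, the remaining samples meet their conditions with probability $O(\delta^{m-|E'|}P^{-(g-j)})$. In particular, if only one member of a pair is shared, the other must occupy a prescribed position, which costs $O(\delta/P)$.

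There are at most $N^{m-|E'|}$ choices of second tuple. The contribution of $E'$ to $\operatorname{Var}(X)/\mu^2$ is therefore

$$O\big(\delta^{\max(1,2j)}P^j(N\delta)^{-|E'|}\big)=O(N^{-\varepsilon/2}),$$

since $\delta\le N^{-1}$, $\delta^2P\le N^{-\varepsilon}$ and $(N\delta)^{-m}=N^{\varepsilon/2}$. So $X\ge\mu/2$ with high probability.

**Removing traps that are not good.** Condition on the samples of a trap at $W$. The background is independent of them. It has a dark window at some $p_e$ with probability $O(N/P)$. It supplies a sample for a second trap at $W$ with probability $O(N\delta)$. By Lemma 3, its probability of not being quiet has integral $o(1)$ over $\mathcal W$.

The trap probability has the same order at all $W$. Hence traps that are not good contribute $o(\mu)$ to $\mathbb EX$. By Markov's inequality and the uniqueness of a good trap, the points with a good trap have volume at least $\mu/4$ with high probability.

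A maximal $3\rho$-separated subset of them has size at least a constant times

$$\mu\delta^{-r}\gtrsim N^{r-\varepsilon/2}P^{-g}\ge N^{r-2g+\varepsilon/2}.\qquad\square$$

### B.5 Proof of Lemma 5

**The cost of waking a blocker.** Let $c\in I$, and let the normalized filters be within $\rho$ of $W$. A partner and its blocker use one common readout weight and no other. Their outputs are therefore $c+s$ and $c+\vartheta s$, for some $s\in\mathbb R$ and $0\le\vartheta\le C_1/(C_2-C_1)$.

By convexity, their *excess loss* satisfies

$$\ell(c+s)+\ell(-c-\vartheta s)-\ell(-c)\ \ge\ \ell(c+s)+\vartheta|\ell'(-c)|\,s.\tag{9}$$

For $s<0$, the right side is at least $\ell(c)$, by convexity and (2). For $s\ge0$ it is nonnegative.

If the blocker has $f_e\ge\delta$, then $\vartheta\ge1/(C_1+C_2+1)$, and the right side is bounded below by a positive constant. For small $s\ge0$ this follows from its first term, and for the remaining $s\ge0$ from its second. Choose $\gamma>0$ so that $4\gamma$ is at most this constant and at most $\min_I\ell$.

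**The barrier.** Let $\Psi$ be the infimum of $NR$ over $(a,c)$, with filters $W$ and biases $\tau b^*$. At $W$, guards and partners have private readout weights, and blockers are uncovered. So

$$\Psi=\inf_c\,[\Phi(W,c)+g\,\ell(-c)].$$

The uncovered samples give $\Psi/N\ge G(\hat\nu_+,\hat\nu_-)$, and (Q2) gives equality up to $o(1)$. Hence $\Psi/N$ is within $o(1)$ of $\Lambda_0$.

Consider $\theta\in\mathcal O$ with $|\widehat W-W|\le\rho$ and $NR(\theta)<\Psi+2\gamma$. By (Q1) and (1), we have $c\in I$ for large $N$. By (Q3), the background loss is at least $\Psi-g\ell(-c)-\eta$. Therefore

$$NR(\theta)\ \ge\ \Psi-\eta+\sum_{\text{guards}}\ell(o(x))+\sum_{\text{pairs}}(\text{excess loss}).\tag{10}$$

Every term in the two sums is nonnegative, so each is less than $3\gamma$. An inactive guard would cost $\ell(c)\ge4\gamma$, and a blocker with $f_e\ge\delta$ would also cost at least $4\gamma$. By (3), we conclude that $|\widehat W-W|<\rho$.

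**No escape by rescaling.** Define the open set

$$\mathcal S=\{\theta\in\mathcal O:\ |\widehat W-W|<\rho,\ NR(\theta)<\Psi+2\gamma\}.$$

We show that it is closed in $\{NR<\Psi+2\gamma\}$. Let a sequence in $\mathcal S$ converge to a point $\theta$ of this sublevel set. At $\theta$, each guard has loss at most $3\gamma<\ell(c)$, so its output differs from $c$. Along the sequence, this difference is

$$a_{t,p_e}\,\zeta^L_t\,\tau f_e(\widehat W,\xi),\qquad t=t(e).$$

The factors other than $\zeta^L_t$ are bounded, and every channel has a guard. Hence all $\zeta^L_t$ have positive limits.

By (4), $\zeta^l_t|\widehat W^l_{t,j,q}|$ equals $\zeta^{l-1}_j$ times the absolute value of an actual filter weight. The actual weights are bounded along the sequence, and the entries of $\widehat W$ are bounded away from zero. Descending through the layers, all $\zeta^l_t$ have positive limits.

Thus $\theta\in\mathcal O$ and $|\widehat W-W|\le\rho$. The barrier argument gives $\theta\in\mathcal S$.

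So $\mathcal S$ is a union of components of $\{NR<\Psi+2\gamma\}$. One of them contains a point with $NR<\Psi+\gamma$, and so has depth at least $\gamma/N$. By (10), its level is $\Psi/N+O(1/N)$, which lies in $\Lambda$ for large $N$. □

### B.6 Proof of Theorem 2

Put $v_0=(\log P)^2/P$ and

$$\mathcal K=\Big\{\xi\in[0,1]^D:\prod_j\min(\xi_j,1-\xi_j)\le v_0\Big\}.$$

Dyadic decomposition gives $\operatorname{vol}\mathcal K=O(v_0\log^DP)$. A *corner box* is an axis-parallel box that shares a vertex with the unit cube and has side lengths in $\{1,\frac12,\frac14,\dots\}$. The following events hold with high probability.

**(E1)** No two samples have windows in $\mathcal K$ at the same position. The failure probability is at most $N^2(\log P)^{O(1)}/P=o(1)$.

**(E2)** Every sample has a window in every corner box of volume at least $v_0/(4D)^D$. There are $O(\log^DP)$ such boxes. Exposing disjoint windows shows that a given sample misses a given box with probability at most $e^{-(\log P)^2/C}$.

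**(E3)** Take any rational $(w,b)$ with $w\ne0$ and any distinct positions $p_1,\dots,p_N$. The matrix $(w\cdot x_i[p_j]+b)_{i,j}$ is invertible, and remains so when any off-diagonal entries are replaced by zero. Indeed, translates of a nonzero filter are linearly independent, so the entries have a joint density. Each of these countably many determinants is a nonzero polynomial in the entries, so (E3) holds almost surely.

Let $\mathcal H=\{\xi\in[0,1]^D:w\cdot\xi+b_0>0\}$ have volume $v_0$. After reflecting coordinates, it has the form $\{\sum_j\omega_j\xi_j<1\}$ with $\omega_j\ge0$. With each point $\xi$ it contains the box $\prod_j[0,\xi_j]$, so $\mathcal H\subset\mathcal K$.

Also, $\mathcal H$ lies in the box with sides $d_j=\min(1,1/\omega_j)$, so $\prod_jd_j\ge v_0$. It contains the box with sides $d_j/(2D)$, and hence a corner box from (E2).

Consequently, for every $w\ne0$ there is a bias $b_0$ at which every sample activates some position and no position is activated by two samples.

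Let $V$ be a component of $\{R<\alpha\}$. Since $V$ is open, it contains a point whose first channel has rational parameters $(w,b)$ with $w\ne0$.

- If $b\ge b_0$, the samples are active at $N$ distinct positions, one for each sample. By (E3), the feature matrix has rank $N$.
- If $b<b_0$, first move to zero the readout weights of those positions in this channel that no sample activates. Each remaining position has a unique active sample, and keeps it as $b$ increases to $b_0$. Increase $b$ to $b_0$, rescaling these readout weights to preserve all outputs. This path stays in $V$ and ends with a feature matrix of rank $N$.

At rank $N$, some readout has arbitrarily small risk. By convexity in $a$, the segment leading to it stays in $V$. Hence $\inf_VR=0$. □

### B.7 Proof of Proposition 1

Let $V$ be a component of a strict sublevel set.

(a) Move $a$ along a segment, preserving all outputs, to a vector with at most $N$ nonzero entries. The windows still in use overlap at most $(2s_L-1)^2N$ windows. So at least $N$ positions $p$ have windows disjoint from all those in use.

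In each layer, the first-channel neuron at such a position feeds no last-layer neuron in use. Move its parameters so that it copies the first channel at position $p$ in the layer below. The outputs do not change. The features now include an $N\times N$ matrix of pixel values, and almost surely all such matrices are invertible. Convexity in $a$ gives $\inf_VR=0$.

(b) The images are almost surely linearly independent. Choose a point of $V$ at which all weight matrices after the first have full row rank.

Call layer $l$ *free* if its preactivations on the samples can follow any continuous path from their current values, by varying only $W^1$ and the biases up to layer $l$. Layer $1$ is free.

If layer $l$ is free, raise its negative preactivations to zero, which changes no output. We claim that layer $l+1$ is then free. To realize increments $\Delta_i(s)$ there, move the layer-$l$ preactivations of sample $i$ by

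$$(W^{l+1})^+\Delta_i(s)+\lambda(s)\mathbf 1,\qquad\lambda(s)=\max_i\|(W^{l+1})^+\Delta_i(s)\|_\infty,$$

where $(W^{l+1})^+$ is a right inverse. Subtract $\lambda(s)W^{l+1}\mathbf 1$ from $b^{l+1}$. The preactivations stay nonnegative, so the ReLU acts as the identity and the claim follows.

By induction, we reach a point of $V$ at which the output layer is free. Moving the outputs along a segment gives $\inf_VR=0$. □

### B.8 Proof of Remark 1

Replace $x$ by $1-x$, and each first-layer filter and bias $(w,b)$ by $(-w,\,b+\sum_jw_j)$. This is a linear bijection of parameters, and Assumption 1 is preserved. The padding of the input now consists of ones.

Consider a last-layer neuron whose window leaves the image. It is connected, through neurons at positions inside the image, to a first-layer neuron that reads a padded one. The bound in Lemma 1(a) uses only one such chain and the nonnegativity of all other inputs. Since $1/\tau>A$ for large $N$, this neuron is inactive whenever $\widehat W$ is near $\mathcal W$.

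The remaining last-layer neurons are those of the unpadded network, and they occupy a fraction $1-o(1)$ of the positions. The proof of Theorem 1 applies to them, with $\varepsilon$ replaced by $\varepsilon/2$. □
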